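# A Short Regret Analysis for Contextual Bandits under Identical Feature Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Yun, Nam, Mo and Shin (2017), a regret bound of order $T^{7/8}$ for the algorithm *NLinRel* when the features of all actions are corrupted by the same noise. We give a short proof that rests on one martingale and one matrix identity. It needs no eigenvector perturbation and no matrix concentration theorem, and the only result it quotes is the scalar Azuma–Hoeffding inequality. For the same algorithm and assumptions, the proof recovers the theorem at every value of the threshold parameter. It also improves the tuned bound to $O\big(T^{5/6}(\sqrt{\log(T/\delta)}+\sqrt{Kd})\big)$ with probability $1-\delta$, where $T$ is the horizon, $K$ the number of actions and $d$ the dimension.

## 1 Introduction

In a contextual bandit with linear payoffs, each action carries a feature vector, and its mean reward is an unknown linear function of that vector. Yun et al. (2017) asked what a learner can do if it sees the features only through additive noise. For noise shared by all actions they designed *NLinRel*, a variant of *LinRel* (Auer, 2002). It subtracts the noise covariance from the Gram matrix, regresses on the eigendirections whose eigenvalues are at least $t^\alpha$, and explores the other directions. Their Theorem 1 states that, for $\alpha>1/2$ and with probability at least $1-\delta$, the regret satisfies

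$$R(T)=O\Big(T^{\frac32-\alpha}\sqrt{\log(dT/\delta)}+KT^{(\alpha+2)/3}\sqrt d\Big).\tag{1}$$

Two issues account for most of the length of their proof:

- $\mathcal I1$. The corrected Gram matrix is not increasing in time, so the noiseless analysis does not apply to its eigenspaces.
- $\mathcal I2$. The regret depends on the uncertainty of all candidate actions, while the Gram matrix records only the action played.

**Contribution.** We resolve both issues by working with the sum of the conditional means of the Gram matrix updates. This matrix is increasing, and every candidate contributes to it. The uncertainty at each round is then bounded by the decrease in the trace of its regularized inverse, and these decreases telescope.

The proof uses no lemma of Yun et al. (2017) or Auer (2002) as a black box. It gives (1) with $K$ replaced by $\sqrt K$, with $(\alpha+2)/3$ replaced by $(\alpha+1)/2$, and without $d$ in the logarithm.

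**Related works.** The only earlier proof of (1) that we know is the original one. We keep its decomposition of the estimation error and its way of using the candidate set, and reprove both in Lemma 3. The later version of that work (Kim et al., 2023) studies regret against a Bayesian oracle. Guo et al. (2024) treat noisy contexts when the chosen action depends on the noise.

Identical noise is a special case of the action-independent confounding studied by Krishnamurthy et al. (2018), who obtain $\tilde O(d\sqrt T)$ regret with a different algorithm. Our exponent $5/6$ therefore improves the guarantee for *NLinRel*, not the best rate for the problem.

Our tools have precedents. The telescoping step is an elliptical potential argument. For rank-one updates, the underlying inequality is the case $p=2$ of Carpentier et al. (2020). Zhu et al. (2026) also use traces of inverse powers, and Ruan et al. (2020) give a potential lemma for positive semi-definite updates. Shariff & Sheffet (2018) shift a noisy Gram matrix by a multiple of the identity that dominates the noise; here such a shift occurs only in the analysis. The tail bound in Appendix A is known with better constants (Pinelis, 1994), and we prove it only for completeness.

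## 2 Preliminaries

At round $t=1,\dots,T$, each action $i\in\{1,\dots,K\}$ has a hidden feature vector $z_i(t)\in\mathbb R^d$. The learner sees $x_i(t)=z_i(t)+\varepsilon(t)$ for all $i$, plays an action $a(t)$, and receives a reward $y(t)$.

Let $\mathcal F_{t-1}$ be generated by all variables of the first $t-1$ rounds together with $z_1(t),\dots,z_K(t)$. The hidden features may depend on the past. The noise $\varepsilon(t)$ is independent of $\mathcal F_{t-1}$, with mean zero and known covariance $\mathcal E$. For an unknown $\theta^\star\in\mathbb R^d$, the reward satisfies

$$\mathbb E[y(t)\mid\mathcal F_{t-1},\varepsilon(t),a(t)]=z_{a(t)}(t)^\top\theta^\star .$$

As in Theorem 1 of Yun et al. (2017), we assume that $\|\theta^\star\|_2\le1$, that $\|z_i(t)\|_2\le1$, and that the noise and rewards are bounded. Fix a constant $B\ge1$ with $\|x_i(t)\|_2\le B$ and $|y(t)|\le B$. Constants in $O(\cdot)$ depend only on $B$. The regret is

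$$R(T)=\sum_{t=1}^T\big(z_{a^\star(t)}(t)-z_{a(t)}(t)\big)^\top\theta^\star,\qquad a^\star(t)\in\arg\max_i z_i(t)^\top\theta^\star .$$

In particular, $R(T)\le2T$.

**Notation.** For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F\ge\|\cdot\|_2$ is the Frobenius norm. We write $\preceq$ for the positive semi-definite order, and $[A,\ v]$ for the matrix $A$ with the column $v$ appended.

## 3 Identical Feature Uncertainty

### 3.1 *NLinRel* and Its Original Analysis

We restate the algorithm in terms of projections. Ties are broken by index, and the random draw uses fresh randomness.

> **Algorithm 1** *NLinRel* (Yun et al., 2017)
>
> Start with $Z(0)=0$ and $Y(0)=0$. For $t=1,\dots,T$:
>
> 1. Take a spectral decomposition $Z(t-1)=\sum_k\sigma_kv_kv_k^\top$ and set
> $$P(t)=\sum_{\sigma_k<t^\alpha}v_kv_k^\top,\qquad W(t)=\sum_{\sigma_k\ge t^\alpha}\sigma_k^{-1}v_kv_k^\top,\qquad\widehat\theta=W(t)Y(t-1).$$
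> 2. Set $r_i=x_i(t)^\top\widehat\theta$ and $w_{i,j}=\|P(t)(x_i(t)-x_j(t))\|_2$.
> 3. Start with $C(t)=\emptyset$ and all actions available. While some action is available, add an available action $c$ with the largest $r_c$ to $C(t)$, and make every $i$ with $r_i+w_{i,c}\le r_c$ unavailable (this includes $c$).
> 4. Play $a(t)$ drawn uniformly from $C(t)$. With $x(t)=x_{a(t)}(t)$, update
> $$Z(t)=Z(t-1)+x(t)x(t)^\top-\mathcal E,\qquad Y(t)=Y(t-1)+y(t)x(t).$$

Every action eventually becomes unavailable. Candidates are added in non-increasing order of $r_i$, and each has survived all earlier candidates. Hence

$$\text{every } i \text{ has some } c\in C(t) \text{ with } r_i+w_{i,c}\le r_c,\qquad |r_i-r_j|\le w_{i,j}\ \text{ for all } i,j\in C(t).\tag{2}$$

The original analysis bounds three martingales with the matrix Azuma inequality. For $\mathcal I1$, it also diagonalizes the noiseless Gram matrix, cuts that spectrum at a second threshold $t^\beta$, and applies Lemma 11 of Auer (2002) on eigenvalue increments. A subspace perturbation lemma transfers the result to $P(t)$ after a burn-in period, and $\beta$ is then optimized. A fourth martingale handles $\mathcal I2$.

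### 3.2 A Direct Analysis of *NLinRel*

**Theorem 1** *Let $\alpha>1/2$, $\delta\in(0,1)$ and $\gamma=15B^2\sqrt{\log(eT/\delta)}$. In the model of Section 2, with probability at least $1-\delta$, NLinRel satisfies*

$$R(T)\le12\Big(\gamma\,T^{\frac32-\alpha}+\sqrt{Kd}\;T^{\frac{\alpha+1}2}\Big).$$

Appendix B contains the proof. The theorem implies (1): for $\alpha\le1$ we have $(\alpha+1)/2\le(\alpha+2)/3$, and for $\alpha>1$ the bound (1) follows from $R(T)\le2T$. The choice $\alpha=2/3$ gives

$$R(T)=O\Big(T^{\frac56}\big(\sqrt{\log(T/\delta)}+\sqrt{Kd}\big)\Big).$$

For $\alpha\le1$, the exponent $(\alpha+1)/2$ cannot be lowered. Take $d=1$, $K=2$, $\theta^\star=1$, no noise, and features $\pm T^{(\alpha-1)/2}$. Then $Z(t-1)=(t-1)T^{\alpha-1}<t^\alpha$ for all $t\le T$. Both actions are always candidates, so the expected regret is $T^{(\alpha+1)/2}$.

**Proof strategy for Theorem 1.** Define

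$$H(t)=\frac1{|C(t)|}\sum_{i\in C(t)}z_i(t)z_i(t)^\top,\qquad V(t)=\sum_{\tau=1}^tH(\tau),\qquad u(t)=\operatorname{tr}\big(P(t)H(t)P(t)\big).$$

Note that $0\preceq H(t)\preceq I$, and that the uncertainty $u(t)$ is the average of $\|P(t)z_i(t)\|_2^2$ over the candidates.

The pair $[Z(t),\,Y(t)]$ differs from $[V(t),\,V(t)\theta^\star]$ by a martingale of size at most $\gamma\sqrt t$. It follows that the regret at round $t$ is $O\big(\gamma t^{1/2-\alpha}+\sqrt{Ku(t)}\big)$.

To sum the uncertainties, we never locate the eigenspaces of $V(t)$. We use only that $\|P(t)V(t)\|_2=O(T^\alpha)$, which follows from the triangle inequality. This is enough to charge $u(t)$ to the decrease of $\operatorname{tr}\big((T^\alpha I+V(t))^{-1}\big)$.

## 4 Conclusion

The regret bound for *NLinRel* follows from a scalar tail inequality and a telescoping trace. The comparison of eigenspaces in the original proof can be dropped, and dropping it lowers the exponent from $7/8$ to $5/6$.

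## A Tail Bound for Sums of Random Vectors

We quote the Azuma–Hoeffding inequality (Azuma, 1967): if $\xi_1,\dots,\xi_n$ are real martingale differences with $|\xi_t|\le m$, and $p\in(0,1)$, then $\sum_t\xi_t\le m\sqrt{2n\log(1/p)}$ with probability at least $1-p$.

**Lemma 2** *Let $(M_t,\mathcal F_t)$ be a martingale in a Euclidean space with $M_0=0$ and $\|M_t-M_{t-1}\|\le b$, where $b>0$. For each $n\ge1$ and $p\in(0,1)$, we have $\|M_n\|\le5b\sqrt{n\log(e/p)}$ with probability at least $1-p$.*

*Proof.* Let $f_t=\sqrt{nb^2+\|M_t\|^2}$, so that $f_t\ge f_0=b\sqrt n$ and $|f_t-f_{t-1}|\le b$. The martingale property gives $\mathbb E[f_t^2\mid\mathcal F_{t-1}]\le f_{t-1}^2+b^2$. By Jensen's inequality,

$$\mathbb E[f_t\mid\mathcal F_{t-1}]\le\sqrt{f_{t-1}^2+b^2}\le f_{t-1}+\frac b{2\sqrt n}.$$

Hence $\|M_n\|\le f_n\le\frac32b\sqrt n+\sum_{t\le n}\xi_t$, where $\xi_t=f_t-\mathbb E[f_t\mid\mathcal F_{t-1}]$. Apply Azuma–Hoeffding with $m=2b$, and use $\frac32+\sqrt8<5$. ∎

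## B Proof of Theorem 1

Put $\lambda=T^\alpha\ge1$. If $\alpha>1$ or $\gamma\sqrt T>\lambda$, the claimed bound exceeds $2T$ and there is nothing to prove. We therefore assume

$$\alpha\le1\qquad\text{and}\qquad\gamma\sqrt T\le\lambda.\tag{3}$$

**One martingale.** The set $C(t)$ depends on the current features only through the differences $x_i(t)-x_j(t)=z_i(t)-z_j(t)$, so it is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the action $a(t)$ is thus uniform on $C(t)$ and independent of $\varepsilon(t)$. The matrix $G(t)=[x(t)x(t)^\top,\ y(t)x(t)]$ therefore satisfies

$$\mathbb E[G(t)\mid\mathcal F_{t-1}]=[H(t)+\mathcal E,\ H(t)\theta^\star],\qquad\|G(t)\|_F\le\sqrt2B^2 .$$

Consequently

$$M(t)=[Z(t)-V(t),\ Y(t)-V(t)\theta^\star]$$

is a martingale. Its increments $G(t)-\mathbb E[G(t)\mid\mathcal F_{t-1}]$ have Frobenius norm at most $3B^2$. By Lemma 2 with $p=\delta/T$ and a union bound, with probability at least $1-\delta$,

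$$\|M(t)\|_F\le\gamma\sqrt t\qquad\text{for all }0\le t\le T.\tag{4}$$

The rest of the argument is deterministic.

**Regret of one round.** The first estimate is proved in Section B.1.

**Lemma 3** *Under (4), the regret at round $t$ is at most $4\sqrt2\,\gamma t^{\frac12-\alpha}+2\sqrt{2Ku(t)}$.*

**Sum of uncertainties.** The second estimate is proved in Section B.2.

**Lemma 4** *Under (3) and (4), $\sum_{t=1}^Tu(t)\le16d\lambda$.*

**Regret analysis.** Since $\frac12<\alpha\le1$, we have $\sum_{t\le T}t^{1/2-\alpha}\le\int_0^Ts^{1/2-\alpha}\,ds\le2T^{3/2-\alpha}$. By Cauchy–Schwarz and Lemma 4, $\sum_{t\le T}\sqrt{u(t)}\le4\sqrt{d\lambda T}$. Summing Lemma 3 over $t$ gives

$$R(T)\le8\sqrt2\,\Big(\gamma T^{\frac32-\alpha}+\sqrt{Kd\lambda T}\Big).$$

As $8\sqrt2<12$, this proves the theorem. ∎

### B.1 Proof of Lemma 3

Write $Z,Y,M$ for their values at time $t-1$, and drop the argument $t$ elsewhere. Since $WZ=I-P$,

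$$\theta^\star-\widehat\theta=P\theta^\star-W(Y-Z\theta^\star)=P\theta^\star-WM\begin{pmatrix}-\theta^\star\\1\end{pmatrix}.$$

By $\|W\|_2\le t^{-\alpha}$ and (4), the last term has norm at most $\eta=\sqrt2\,\gamma t^{1/2-\alpha}$. Taking the inner product with $z_i-z_j=x_i-x_j$, which has norm at most $2$, yields

$$(z_i-z_j)^\top\theta^\star\le r_i-r_j+w_{i,j}+2\eta\qquad\text{for all }i,j.\tag{5}$$

By (2), some $c\in C$ has $r_{a^\star}-r_c+w_{a^\star,c}\le0$, and also $r_c-r_a\le w_{c,a}$. Adding (5) for the pairs $(a^\star,c)$ and $(c,a)$ gives

$$(z_{a^\star}-z_a)^\top\theta^\star\le4\eta+2w_{c,a}.$$

If $c=a$, then $w_{c,a}=0$. Otherwise $w_{c,a}^2\le2\|Pz_c\|_2^2+2\|Pz_a\|_2^2\le2|C|u\le2Ku$. ∎

### B.2 Proof of Lemma 4

Let $A(t)=\lambda I+V(t)$. By (3) and (4), $\|Z(t-1)-V(t-1)\|_2\le\lambda$. Since $V(t-1)\succeq0$, every eigenvalue of $Z(t-1)$ is at least $-\lambda$. Those selected by $P(t)$ are also below $t^\alpha\le\lambda$, so $\|P(t)Z(t-1)\|_2\le\lambda$. Therefore

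$$\|P(t)A(t)\|_2\le\lambda+\|P(t)Z(t-1)\|_2+\|V(t-1)-Z(t-1)\|_2+\|H(t)\|_2\le4\lambda.\tag{6}$$

Let $D(t)=A(t-1)^{-1}-A(t)^{-1}$. Expanding $A(t)=A(t-1)+H(t)$ gives

$$A(t)D(t)A(t)=H(t)+H(t)A(t-1)^{-1}H(t)\succeq H(t).\tag{7}$$

In particular $D(t)\succeq0$. By (7) and then (6),

$$u(t)\le\operatorname{tr}\big(P(t)A(t)D(t)A(t)P(t)\big)=\big\|P(t)A(t)D(t)^{1/2}\big\|_F^2\le16\lambda^2\operatorname{tr}D(t).$$

The traces telescope: $\sum_{t=1}^T\operatorname{tr}D(t)\le\operatorname{tr}\big(A(0)^{-1}\big)=d/\lambda$. Hence $\sum_{t=1}^Tu(t)\le16d\lambda$. ∎
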